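\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{theorem}[equation]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\numberwithin{equation}{section}

\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\Da}{\mathcal D_\alpha}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\title[A short proof of a uniqueness theorem]{A short proof of a uniqueness theorem for analytic functions, with an application to denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The recovery of an analytic function from its noisy values leads to the following uniqueness theorem of A.~Vagharshakyan. Let $f$ be analytic in the unit disk, with $|f'(z)|^2(1-|z|)^\alpha$ area integrable for some $0\le\alpha<1$. Let $f$ tend to zero along a sequence which approaches, within an angle of fixed opening, every point of a boundary set of positive Hausdorff $h$-content, where $h(t)=o(t\log\frac1t)$. Then $f\equiv0$. We prove this by counting dyadic arcs, using only the mean value inequality and the formulas of Parseval and Jensen. For such sequences and this class of functions we also give an explicit rule which removes independent, identically distributed noise of mean zero with probability one.
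\end{abstract}

\maketitle

\section{Introduction}

Our subject is the question of when an analytic function that tends to zero along a given sequence in the unit disk must vanish identically. The work of S.~Ya.~Khavinson and others on such questions is surveyed in \cite{EE}. Boundary uniqueness sets for functions with a finite, possibly weighted, Dirichlet integral were studied by means of capacities in \cite{C1}, \cite{KM} and \cite{K}.

Vagharshakyan \cite[Theorem 3.1]{V} gave a condition in terms of Hausdorff content, which is Theorem \ref{main} below. His argument passes through fractional integrals, a maximal function, capacities, a theorem on the distribution of zeros, a covering lemma, the Riesz factorization and a growth theorem for positive harmonic functions.

The proof given here needs none of these. We cover the boundary set by two families of dyadic arcs. Over the arcs of the first family $f$ oscillates strongly, and the Dirichlet integral limits their number. Over the arcs of the second family $f$ is small, and Jensen's formula on one circle limits their number. Zeros and boundary values of $f$ play no part.

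We keep from \cite{V} the idea that, off a small set, convergence to zero improves to decay at a power rate. Playing such decay against the mean of $\log|f|$ goes back at least to Carleson \cite{C1}. Borichev, Lyubarskii, Malinnikova and Thomas \cite[Section 4]{BLMT} count arcs of a single length in a related way, using harmonic measure, for the Korenblum class. Counting Whitney regions by their share of the Dirichlet integral is a standard device.

The proof consists of Section 2 and the few lines after Theorem \ref{main}. We then show that the same cover works for a wider class of functions $h$, and we finish with the denoising problem of \cite{V}.

\section{Auxiliary results}

We begin with the definitions and three short lemmas. Let $\D$ be the unit disk, $\T$ the unit circle, $dA$ the area element, and $|S|$ the length of a set $S\subset\T$. The letters $C,c$ denote positive constants which may depend on $f$, $\alpha$ and $h$.

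\begin{definition}
For a continuous function $h\ge0$ on $(0,2\pi]$ and a set $E\subset\T$, the \emph{Hausdorff content} of $E$ is
\[
M_h(E)=\inf\sum_k h(|S_k|),
\]
the infimum being taken over finite or countable covers of $E$ by arcs $S_k$.
\end{definition}

All our functions $h$ tend to zero at the origin, so it makes no difference whether finite covers are admitted.

\begin{definition}
For $0\le\alpha<1$, the class $\Da$ consists of the analytic functions in $\D$ with
\[
\int_\D|f'(z)|^2(1-|z|)^\alpha\,dA(z)<\infty .
\]
The \emph{angle} at a point $y\in\T$ is
\[
\Gamma(y)=\Bigl\{z:\ 0<|z|<1,\ \Bigl|y-\frac z{|z|}\Bigr|<2(1-|z|)\Bigr\}.
\]
\end{definition}

For $n\ge1$ put $r_n=1-2^{-n}$ and $\ell_n=2\pi2^{-n}$. Divide $\T$ into $2^n$ half-open arcs of length $\ell_n$, called the arcs of \emph{rank} $n$, and let $I_n(y)$ be the one containing $y$. To an arc $I$ of rank $n$ with midpoint $c_I$ we attach the convex set
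\[
Q(I)=\{z:\ |z|\le r_{n+1},\ |z-c_I|\le7\cdot2^{-n}\}.
\]
Since $|y-z|<3(1-|z|)$ in $\Gamma(y)$ and $3+\pi<7$, we have
\begin{equation}\label{box}
\{z\in\Gamma(y):\ r_n\le|z|\le r_{n+1}\}\subset Q(I)\qquad\text{for every }y\in I.
\end{equation}
In particular, $Q(I)$ contains $r_nI$ and $r_{n+1}I$.

\begin{definition}
Let $f\in\Da$ and $\eps=(1-\alpha)/3$. An arc $I$ of rank $n$ is \emph{bad} if $\diam f(Q(I))>2^{-n\eps}$. The union of all bad arcs of rank at least $n$ is denoted by $B_n$.
\end{definition}

\begin{lemma}\label{bad}
If $f\in\Da$, there are at most $C2^{n(1-\eps)}$ bad arcs of rank $n$.
\end{lemma}

\begin{proof}
Let $I$ be such an arc. As $Q(I)$ is convex and has diameter at most $14\cdot2^{-n}$, it contains a point $z_I$ with $14\cdot2^{-n}|f'(z_I)|>2^{-n\eps}$. Let $\Delta_I$ be the open disk with center $z_I$ and radius $2^{-n-2}$. On this disk $1-|z|>2^{-n-2}$, so the mean value inequality for $|f'|^2$ gives
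\[
\int_{\Delta_I}|f'|^2(1-|z|)^\alpha\,dA
\ge c\,2^{-n\alpha}\,2^{-2n}|f'(z_I)|^2
\ge c\,2^{-n(\alpha+2\eps)}=c\,2^{-n(1-\eps)}.
\]
Each $\Delta_I$ lies within $8\cdot2^{-n}$ of $c_I$, and the midpoints $c_I$ are spaced $\ell_n$ apart along $\T$. Hence no point belongs to more than nine of these disks. It remains to sum over $I$.
\end{proof}

\begin{lemma}\label{chain}
Let $f\in\Da$, $y\in\T\setminus B_n$ and $K=(1-2^{-\eps})^{-1}$. Then $|f(z)-f(w)|\le K2^{-n\eps}$ for all $z,w$ in the set
\[
\Gamma_n(y)=r_nI_n(y)\cup\{z\in\Gamma(y):\ |z|\ge r_n\}.
\]
\end{lemma}

\begin{proof}
By \eqref{box}, the sets $Q(I_m(y))$, $m\ge n$, cover $\Gamma_n(y)$, and each of them shares the point $r_{m+1}y$ with the next. None of the arcs $I_m(y)$, $m\ge n$, is bad. Therefore $|f(z)-f(w)|\le\sum_{m\ge n}2^{-m\eps}=K2^{-n\eps}$.
\end{proof}

The last lemma is classical; we include its proof.

\begin{lemma}\label{jensen}
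If $f\in\Da$ and $f\not\equiv0$, then
\[
\int_\T\log^+\frac1{|f(r\zeta)|}\,|d\zeta|\le C,\qquad \tfrac12\le r<1 .
\]
\end{lemma}

\begin{proof}
Write $f(z)=\sum_{k\ge p}a_kz^k$ with $a_p\ne0$. Since $\alpha<1$, Parseval's formula gives
\[
\pi\sum_k\frac{k}{2k+1}|a_k|^2=\int_\D|f'|^2(1-|z|)\,dA<\infty .
\]
Thus the mean of $|f(r\zeta)|^2$ over $\T$ is at most $\sum|a_k|^2<\infty$. By Jensen's formula the mean of $\log|f(r\zeta)|$ is at least $\log(|a_p|2^{-p})$. Now use the inequality $\log^+(1/x)\le x^2-\log x$.
\end{proof}

\section{The uniqueness theorem}

We can now prove the theorem of \cite{V}. (In the approach condition printed there, the modulus sign in the denominator of $z/|z|$ is missing; we have restored it.)

\begin{theorem}\label{main}
Let $\{\xi_j\}$ be a sequence in $\D$ with $|\xi_j|\to1$. Let $E\subset\T$ satisfy $M_h(E)>0$ for some continuous $h\ge0$ with
\begin{equation}\label{gauge}
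\lim_{t\to0+}\frac{h(t)}{t\log\frac1t}=0 .
\end{equation}
Suppose that, for each $y\in E$, the angle $\Gamma(y)$ contains $\xi_j$ for infinitely many $j$. If $0\le\alpha<1$, $f\in\Da$ and $f(\xi_j)\to0$, then $f\equiv0$.
\end{theorem}

\begin{proof}
Assume that $f\not\equiv0$. All we need from the sequence is that
\begin{equation}\label{cluster}
\liminf_{z\to y,\ z\in\Gamma(y)}|f(z)|=0
\end{equation}
for every $y\in E$. Let $N_n$ be the number of arcs of rank $n$ which meet $E\setminus B_n$. These arcs, together with the bad arcs of rank at least $n$, cover $E$. So by Lemma \ref{bad},
\begin{equation}\label{cover}
M_h(E)\le N_nh(\ell_n)+C\sum_{m\ge n}2^{m(1-\eps)}h(\ell_m).
\end{equation}

Let $I$ be one of these $N_n$ arcs, and take $y\in I\cap(E\setminus B_n)$. By \eqref{cluster}, $f$ takes arbitrarily small values in $\Gamma_n(y)$. Hence Lemma \ref{chain} gives
\begin{equation}\label{small}
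|f(r_n\zeta)|\le K2^{-n\eps},\qquad\zeta\in I .
\end{equation}
Lemma \ref{jensen} with $r=r_n$ now shows that $N_n\ell_n\log(2^{n\eps}/K)\le C$. For large $n$ this yields $N_n\ell_n\log(1/\ell_n)\le C$, and \eqref{cover} becomes
\[
M_h(E)\le C\,\frac{h(\ell_n)}{\ell_n\log(1/\ell_n)}+C\sum_{m\ge n}m\,2^{-m\eps},
\]
where we used \eqref{gauge} in the sum. Both terms tend to zero as $n\to\infty$. Thus $M_h(E)=0$, a contradiction.
\end{proof}

If we count the same arcs on $\T$ instead of on the circle $|z|=r_n$, we can also admit $h(t)=t\log\frac1t$, and even $h(t)=t\log\frac1t\log\log\frac1t$, for small $t$.

\begin{theorem}\label{sharp}
Let $h$ be continuous, positive and nondecreasing, with $h(t)=O(t^\gamma)$ as $t\to0$ for every $\gamma<1$, and with
\begin{equation}\label{div}
\int_0^1\frac{dt}{h(t)}=\infty .
\end{equation}
Let $0\le\alpha<1$, $f\in\Da$ and $f\not\equiv0$. Then the set $E$ of points $y\in\T$ satisfying \eqref{cluster} has $M_h(E)=0$.
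\end{theorem}

\begin{proof}
Define $N_n$ as before; \eqref{cover} and \eqref{small} remain valid. The sum in \eqref{cover} tends to zero (take $\gamma=1-\eps/2$), so it is enough to show that $\liminf N_nh(\ell_n)=0$.

The sets $B_n$ decrease, so by Lemma \ref{chain} and the Cauchy criterion the limit
\begin{equation}\label{limit}
f^*(y)=\lim_{z\to y,\ z\in\Gamma(y)}f(z)
\end{equation}
exists for all $y\notin\bigcap_nB_n$. By Lemma \ref{bad} we have $|B_n|\le C2^{-n\eps}$, so $f^*$ exists almost everywhere. Lemma \ref{jensen} and Fatou's lemma show that $u=\log^+(1/|f^*|)$ is integrable.

If $\zeta\notin B_n$ lies in one of the $N_n$ arcs, then \eqref{small} and Lemma \ref{chain}, applied at $\zeta$, give $|f^*(\zeta)|\le2K2^{-n\eps}$. Therefore
\[
N_n\ell_n\le|B_n|+\bigl|\{u\ge n\eps\log2-\log(2K)\}\bigr| ,
\]
and $\sum N_n\ell_n<\infty$ because $u$ is integrable. On the other hand, \eqref{div} and the monotonicity of $h$ give $\sum\ell_n/h(\ell_n)=\infty$. Hence $\liminf N_nh(\ell_n)=0$.
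\end{proof}

Condition \eqref{div} comes from the work of Ahern \cite{A} and Shapiro \cite{S}, which also shows that it cannot be relaxed for regular $h$. Suppose that $h$ increases continuously from $h(0)=0$, that $h(t)/t$ is strictly decreasing, and that the integral in \eqref{div} converges. They prove that $M_h(E)>0$ for some closed set $E$ of length zero whose complementary arcs $J$ satisfy $\sum|J|\log(1/|J|)<\infty$. By \cite{C1}, some analytic function $f\not\equiv0$ of class $C^1(\overline\D)$ vanishes on $E$, and this $f$ belongs to every $\Da$.

\section{The denoising problem}

Suppose that an unknown function $S\in\Da$ is observed with errors at points $z_j\in\D$:
\begin{equation}\label{obs}
X_j=S(z_j)+\eta_j,\qquad j=1,2,\dots
\end{equation}
Here the $\eta_j$ are independent, identically distributed, integrable random variables with mean zero. In \cite[Section 4]{V} the recovery of $S$ is approached through Kakutani's theorem, which separates the distributions of the data for two different signals. We recover $S$ directly by averaging. Neither boundedness of $S$ nor a density for the noise is needed.

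We use Frostman's theorem in the following form \cite[Chapter II]{C2}. If $g$ is continuous and increasing, $g(0+)=0$, and $F\subset\T$ is a Borel set with $M_g(F)>0$, then $F$ carries a probability measure $\mu$ with $\mu(I)\le Cg(|I|)$ for all arcs $I$.

Let $F$ be the set of $y\in\T$ such that $z_j\in\Gamma(y)$ for infinitely many $j$, and for $y\in F$ let $j_1(y)<j_2(y)<\cdots$ be these indices. For each $j$ the set $\{y:z_j\in\Gamma(y)\}$ is open. Hence $F$ is a Borel set and the $j_i$ are Borel functions.

\begin{theorem}
Let $0\le\alpha<1$ and $|z_j|\to1$. Suppose that $M_h(F)>0$ for some continuous $h\ge0$ satisfying \eqref{gauge}. Then there is a probability measure $\mu$ on $F$, depending only on $\{z_j\}$, with the following property. For every $S\in\Da$, observed as in \eqref{obs}, with probability one $S$ is the only function $T\in\Da$ whose limits \eqref{limit} satisfy
\begin{equation}\label{rule}
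T^*(y)=\lim_{k\to\infty}\frac1k\sum_{i=1}^kX_{j_i(y)}\qquad\text{for $\mu$-almost all }y .
\end{equation}
\end{theorem}

\begin{proof}
The function $g(t)=t\log(20/t)$ increases on $(0,2\pi]$, and $h\le Cg$ there. So $M_g(F)>0$, and we take for $\mu$ the measure given by Frostman's theorem.

Let $B_n$ be the sets associated with $S$. By Lemma \ref{bad},
\[
\mu(B_n)\le C\sum_{m\ge n}m\,2^{-m\eps}\to0 .
\]
By Lemma \ref{chain}, then, $S^*(y)$ exists and $S(z_{j_i(y)})\to S^*(y)$ for $\mu$-almost all $y$. For each fixed $y\in F$, the strong law of large numbers gives $\frac1k\sum_{i\le k}\eta_{j_i(y)}\to0$ almost surely. By Fubini's theorem, with probability one this holds for $\mu$-almost all $y$, and then $S$ satisfies \eqref{rule}.

If $T\in\Da$ also satisfies \eqref{rule}, then $(S-T)^*=0$ on a set $E$ of full $\mu$-measure. Since $\mu(I)\le Cg(|I|)$ for all arcs, $M_g(E)>0$. Theorem \ref{sharp}, applied with $g$ in place of $h$, gives $T=S$.
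\end{proof}

\end{document}
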